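# The K-User Interference Channel: A Short Proof for the Strong Interference Regime

Claude

*Autonomous unpublished manuscript*

***Abstract:*** **Farsani gave $K$ cyclic conditions under which decoding every message at every receiver achieves the capacity region of the memoryless $K$-user interference channel. We give a short, self-contained proof for finite alphabets, and for the real Gaussian channel under his conditions on the gains. One entropy inequality reduces the whole converse to that of the multiple access channel.**

***Index Terms:*** **interference channel, strong interference, equivocation, multiple access channel.**

## I. INTRODUCTION

In the Classical Interference Channel (CIC), each of $K$ transmitters sends a message to its own receiver over a shared medium. The interference is called strong when nothing is lost by requiring every receiver to decode every message.

For two users, such a regime was found by Sato [1] and by Han and Kobayashi [2] in the Gaussian case, and by Costa and El Gamal [3] in the discrete case. The extension to more users was posed in [4], and special multi-user models were solved in [5], [6]. Farsani [7], [8] then gave the following regime, where $Y_0$ means $Y_K$ and $X_{-k}$ collects all inputs except $X_k$:

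$$I(X_{-k};Y_{k-1}|X_k)\le I(X_{-k};Y_k|X_k)\quad\text{for all }P_{X_{-k}}P_{X_k},\qquad k=1,\dots,K. \tag{1}$$

His theorem states that under (1) the CIC has the capacity region of the compound Multiple Access Channel (MAC), in which all receivers want all messages.

The derivation in [7] has three stages. It extends (1) to dependent inputs with an auxiliary variable. It then obtains an $n$-letter version from the Csiszár–Körner identity. Finally, it bounds the sum rate and the partial sums by separate chains of inequalities, each with its own side information. This is carried out for $K=3$, and the general case is stated by analogy. We know of no later simplification.

Our proof follows a single quantity, the equivocation of the entire message vector $M=(M_1,\dots,M_K)$. We show directly that under (1) every code satisfies

$$H(M|Y_j^n)\le\sum_{k=1}^K H(M_k|Y_k^n) \tag{2}$$

at every receiver $j$. For reliable codes the right side is $o(n)$, so the ordinary MAC converse gives all $K(2^K-1)$ rate constraints at once. No preparatory lemma or sum identity is needed, and the partial sums require no further use of (1). The same proof covers the other regimes of [7].

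The plan of reducing to a MAC is the one used for Gaussian channels in [1], [2], [5], where one receiver can simulate another. Such a simulation need not exist under (1), and (2) takes its place. Remarks 1 gives the origins of the other ingredients.

*Notation.* Let $K\ge2$, $[k]=\{1,\dots,k\}$ and $X=(X_1,\dots,X_K)$. For $S\subseteq[K]$, put $X_S=(X_k)_{k\in S}$, $M_S=(M_k)_{k\in S}$ and $R(S)=\sum_{k\in S}R_k$. Time is written in parentheses, so $Y_k^n=(Y_k(1),\dots,Y_k(n))$. Logarithms are to base 2.

The channel is memoryless, and it either has finite alphabets or is Gaussian. In a code of length $n$, the messages $M_k$ are independent and uniform on $\lceil 2^{nR_k}\rceil$ values, $X_k^n$ is a function of $M_k$, and receiver $k$ estimates $M_k$ from $Y_k^n$. The capacity region is the closure of the set of rates attainable with vanishing average error probability.

Section II proves (2). Section III illustrates it for three users, and Section IV proves the capacity theorems for all $K$.

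## II. TWO LEMMAS

For $A\subseteq[K]$, write $i\succeq_A j$ if

$$I(X;Y_j)\le I(X;Y_i)\quad\text{for every finitely supported law of }X\text{ under which }X_A\text{ is constant.} \tag{3}$$

Call an ordering $(\pi_1,\dots,\pi_K)$ of the users *admissible* if

$$\pi_k\succeq_{\{\pi_1,\dots,\pi_k\}}\pi_{k+1},\qquad k=1,\dots,K-1. \tag{4}$$

Taking $P_{X_k}$ to be a point mass in (1) gives $k\succeq_A k-1$ for every $A$ containing $k$. Hence **under (1), the ordering $(j,j-1,\dots,j-K+1)$ modulo $K$ is admissible for every $j$.**

***Lemma 1)*** *If some admissible ordering starts with $j$, then every code satisfies* (2) *at receiver $j$.*

*Proof of Lemma 1)* Relabel the users so that the ordering is $(1,\dots,K)$, and fix $k<K$. Take an observer who knows $M_{[k]}$ and $Y_k^n$, and exchange his sample $Y_k(t)$ for $Y_{k+1}(t)$, successively for $t=1,\dots,n$. During exchange $t$ he keeps

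$$D=\big(M_{[k]},\,Y_{k+1}(1),\dots,Y_{k+1}(t-1),\,Y_k(t+1),\dots,Y_k(n)\big).$$

This contains no output from time $t$. So, given $D=d$, the outputs at time $t$ depend on $M$ only through one fresh use of the channel with input $X(t)$, which is a function of $M$. Therefore

$$H(M|Y_i(t),D=d)=H(M|D=d)-I(X(t);Y_i(t)|D=d),\qquad i=k,k+1. \tag{5}$$

Given $D=d$, the input $X(t)$ has finite support and $X_{[k]}(t)$ is constant. By (3), the subtracted term is at least as large for $i=k$ as for $i=k+1$. Averaging over $d$, we see that no exchange lowers the observer's equivocation. After $n$ exchanges,

$$H(M|M_{[k]},Y_k^n)\le H(M|M_{[k]},Y_{k+1}^n). \tag{6}$$

Now put $h_k=H(M|M_{[k-1]},Y_k^n)$ and $h_{K+1}=0$. The chain rule and (6) give

$$h_k=H(M_k|M_{[k-1]},Y_k^n)+H(M|M_{[k]},Y_k^n)\le H(M_k|Y_k^n)+h_{k+1}. \tag{7}$$

This also holds for $k=K$, where the second summand vanishes. Since $h_1=H(M|Y_1^n)$, summing (7) over $k$ proves (2). ■

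***Remarks 1:***

1. Relation (3) is the more-capable order of Körner and Marton [9] with some inputs frozen. Exchanging one letter at a time is a known way to pass such orders to product channels; see [10, Sec. 6] and [11, Prop. 2.4]. The same telescoping underlies the Csiszár–Körner identity [12].
2. The order in which the messages are revealed is Farsani's. For independent messages, (2) is equivalent to $\sum_k I(M_k;Y_k^n)\le I(M;Y_j^n)$, which is the content of his sum-rate chain [7, (33)]. After deriving the partial sums separately, he observes that they needed no extra hypothesis. The form (2) shows that they need no separate derivation either.
3. Every entropy in the proof is that of a finite-valued variable, so the proof applies unchanged to the Gaussian channel.

The Gaussian channel is given by

$$Y_j=\sum_{l=1}^K a_{jl}X_l+Z_j,\qquad a_{jj}=1, \tag{8}$$

with real gains and standard normal noises independent of the inputs. The power constraints are $\frac1n\sum_t\mathbb E[X_l(t)^2]\le P_l$, with $P_l>0$. Here (3) can be checked by the usual degradation argument, as in [1] and [7, Lemma 2].

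***Lemma 2)*** *In* (8), *suppose that $a_{jl}=\alpha a_{il}$ for all $l\notin A$, where $|\alpha|\le1$. Then $i\succeq_A j$.*

*Proof of Lemma 2)* Let $X_A=x_A$ be constant, and let $Z'$ be an independent standard normal variable. Given $X$, the variable

$$\alpha Y_i+\sum_{l\in A}(a_{jl}-\alpha a_{il})x_l+\sqrt{1-\alpha^2}\,Z'$$

has the same law as $Y_j$. The data processing inequality gives (3). ■

## III. THE THREE-USER CIC

This section is only an illustration. For $K=3$, condition (1) makes the ordering $(1,3,2)$ admissible. With $\delta_k=H(M_k|Y_k^n)$, the proof of Lemma 1 reads

$$\begin{aligned}
H(M|Y_1^n)&\le\delta_1+H(M|M_1,Y_3^n)\\
&\le\delta_1+\delta_3+H(M|M_1,M_3,Y_2^n)\\
&\le\delta_1+\delta_3+\delta_2 .
\end{aligned}$$

The left side dominates $H(M_S|M_{S^c},Y_1^n)$ for every $S$. This one bound therefore serves all seven rate constraints at receiver 1, which are obtained in [7] through (33)–(38).

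The ordering $(1,2,3)$ would serve equally well if it were admissible. For finite alphabets, the conditions for the two orderings are exactly [7, (31)] and [7, (45)]. Choosing one ordering for each receiver gives the eight three-user regimes of [7]. For general $K$ it gives the $((K-1)!)^K$ regimes counted there. We now treat all of them together.

## IV. THE K-USER CIC

***Theorem 1)*** (Farsani [7]) *Consider a memoryless $K$-user CIC with finite alphabets. Suppose that* (1) *holds or, more generally, that each user starts some admissible ordering. Then the capacity region consists of the nonnegative rate tuples for which some $P_Q\prod_kP_{X_k|Q}$, with $Q$ finite-valued, satisfies*

$$R(S)\le I(X_S;Y_j|X_{S^c},Q)\qquad\text{for all }j\in[K]\text{ and all nonempty }S\subseteq[K]. \tag{9}$$

*Under* (1), *the constraints with $j\notin S$ may be omitted.*

*Proof of Theorem 1)*

*Converse.* Take codes with vanishing error probability. By Fano's inequality, $\sum_kH(M_k|Y_k^n)=n\epsilon_n$ with $\epsilon_n\to0$. For every $j$ and $S$,

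$$\begin{aligned}
nR(S)&\le H(M_S|M_{S^c})\le I(M_S;Y_j^n|M_{S^c})+H(M|Y_j^n)\\
&\overset{(a)}{\le}\sum_{t=1}^nI\big(M_S;Y_j(t)\,\big|\,M_{S^c},Y_j^{t-1}\big)+n\epsilon_n\\
&\overset{(b)}{\le}\sum_{t=1}^nI\big(X_S(t);Y_j(t)\,\big|\,X_{S^c}(t)\big)+n\epsilon_n .
\end{aligned}\tag{10}$$

Step (a) is the chain rule and Lemma 1. For (b), $X_{S^c}(t)$ is a function of $M_{S^c}$, so the $t$-th term is at most $I(M,Y_j^{t-1};Y_j(t)|X_{S^c}(t))$. By memorylessness, this equals the $t$-th term of the last line.

Let $Q$ be uniform on $[n]$ and independent of everything else, and put $X=X(Q)$ and $Y_j=Y_j(Q)$. The inputs are independent given $Q$, and their law does not depend on $j$ or $S$. By (10), the rates $\max(R_k-\epsilon_n,0)$ satisfy (9).

The region in the theorem is closed, because the vector of right sides of (9) ranges over the convex hull of a compact set in finite dimension. Letting $n\to\infty$ finishes the converse.

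*Achievability.* This is the compound MAC coding theorem [13], [14], which holds without any interference condition. It is taken as known in [7]; we recall the standard argument for completeness.

Shrink the rates by a factor arbitrarily close to 1. Then, for some $\gamma>0$, (9) holds with slack $2\gamma$ whenever $R(S)>0$. Draw $Q^n$ i.i.d., and draw all codewords independently given $Q^n$, letter by letter from $P_{X_k|Q}$. Receiver $j$ looks for a unique message tuple whose codewords satisfy

$$\prod_{t=1}^n\frac{p(y_j(t)|x(t))}{p(y_j(t)|x_{S^c}(t),q(t))}>2^{n(R(S)+\gamma)}\qquad\text{for all }S\text{ with }R(S)>0 .$$

The true tuple passes with probability tending to 1, by the law of large numbers. At most $2^{nR(S)}$ tuples are wrong exactly on a given nonempty set $S$, and there are none if $R(S)=0$. For each of them the product indexed by $S$ has mean 1, so by Markov's inequality it passes with probability at most $2^{-n(R(S)+\gamma)}$. By the union bound, the average probability of an error at any receiver tends to 0. Hence good deterministic codes exist.

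*Redundant constraints.* Assume (1), and let $j\notin S$. Given $(X_{S^c},Q)$, the input $X_j$ is constant. By (3), the constraint for $(j-1,S)$ then implies the one for $(j,S)$. Repeat this, modulo $K$, until the receiver index lies in $S$. ■

For $K=3$, the full and reduced forms of (9) are the regions [7, (30)] and [7, (42)].

For the Gaussian channel, the regime [7, (50)] asks for numbers $\alpha_k$ such that

$$a_{k-1,l}=\alpha_k\,a_{kl}\quad\text{for all }l\ne k,\qquad|\alpha_k|\le1,\qquad k=1,\dots,K, \tag{11}$$

where row 0 means row $K$.

***Theorem 2)*** (Farsani [7]) *Suppose that the Gaussian CIC* (8) *satisfies* (11) *or, more generally, that each user starts some admissible ordering. Then the capacity region consists of the nonnegative rate tuples with*

$$R(S)\le\frac12\log\Big(1+\sum_{l\in S}a_{jl}^2P_l\Big)\qquad\text{for all }j\in[K]\text{ and all nonempty }S\subseteq[K]. \tag{12}$$

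*Under* (11), *the constraints with $j\notin S$ may be omitted.*

*Proof of Theorem 2)* Under (11), Lemma 2 gives $k\succeq_Ak-1$ whenever $k\in A$, so the cyclic orderings are admissible. Under either hypothesis, Lemma 1 therefore applies and (10) holds. The inputs are independent, and the normal law maximizes entropy for a given variance. Hence

$$I\big(X_S(t);Y_j(t)\,\big|\,X_{S^c}(t)\big)\le\frac12\log\Big(1+\sum_{l\in S}a_{jl}^2\,\mathbb E[X_l(t)^2]\Big).$$

Concavity of the logarithm and the power constraints now give (12).

For achievability, use the random code above with $Q$ constant and $X_l\sim\mathcal N(0,(1-\eta)P_l)$. A transmitter whose codeword exceeds the power limit sends zeros instead, which happens with probability tending to 0. Letting $\eta\downarrow0$ gives the whole region (12).

Finally, if (11) holds and $j\notin S$, then $a_{j-1,l}^2\le a_{jl}^2$ for all $l\in S$. The redundant constraints are thus removed as before. ■

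## REFERENCES

[1] H. Sato, "The capacity of the Gaussian interference channel under strong interference," *IEEE Trans. Inf. Theory*, vol. 27, no. 6, pp. 786–788, 1981.

[2] T. S. Han and K. Kobayashi, "A new achievable rate region for the interference channel," *IEEE Trans. Inf. Theory*, vol. 27, no. 1, pp. 49–60, 1981.

[3] M. H. M. Costa and A. El Gamal, "The capacity region of the discrete memoryless interference channel with strong interference," *IEEE Trans. Inf. Theory*, vol. 33, no. 5, pp. 710–711, 1987.

[4] A. El Gamal and Y.-H. Kim, "Lecture notes on network information theory," arXiv:1001.3404, 2010.

[5] L. Zhou and W. Yu, "On the capacity of the K-user cyclic Gaussian interference channel," arXiv:1010.1044, 2010.

[6] G. Abhinav and B. S. Rajan, "Capacity region of K-user discrete memoryless interference channels with a mixed strong-very strong interference," arXiv:1102.3140, 2011.

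[7] R. K. Farsani, "The K-user interference channel: Strong interference regime," arXiv:1207.3045, 2012.

[8] R. K. Farsani, "Fundamental limits of communications in interference networks, Part III: Information flow in strong interference regime," arXiv:1207.3035, 2012.

[9] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, North-Holland, 1977, pp. 411–423.

[10] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," arXiv:1508.06025, 2015.

[11] D. Kougang-Yombi and J. Hązła, "A quantitative version of more capable channel comparison," arXiv:2401.14214, 2024.

[12] G. Kramer, "Teaching IT: An identity for the Gelfand–Pinsker converse," *IEEE Inf. Theory Soc. Newsletter*, vol. 61, no. 4, 2011.

[13] R. Ahlswede, "The capacity region of a channel with two senders and two receivers," *Ann. Probab.*, vol. 2, no. 5, pp. 805–814, 1974.

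[14] M. L. Ulrey, "The capacity region of a channel with s senders and r receivers," *Information and Control*, vol. 29, pp. 185–203, 1975.
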